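\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\textbf{Error Bounds for the Method of Simultaneous Projections\\ on Arbitrary Sets of Starting Points}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reich and Zalas found the optimal error bound for the simultaneous projection method with at most countably many subspaces, and proved that its linear convergence on the whole space does not depend on the weights. We extend both results to an arbitrary set of starting points, in particular to a single point. The optimal ratio is bounded by the support function of a compact convex set, and equals it for all weights outside countably many smooth hypersurfaces. On a segment of weights we characterize the positive ratio functions exactly, and the exponents of polynomial convergence up to sets of capacity zero. It follows that linear convergence holds either on the whole open segment or on a countable set, while super-polynomial convergence holds either on the whole open segment or on a set of capacity zero. Both conclusions are sharp.

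\bigskip
\noindent\textbf{Key words and phrases:} Dichotomy; Polar set; Rates of convergence; Simultaneous projection method; Spectral measure

\bigskip
\noindent\textbf{2020 Mathematics Subject Classification:} 41A25, 41A65, 47A11, 31A15.
\end{abstract}

\section{Introduction}

Throughout this paper, $\mathcal H$ is a real Hilbert space, $r\in\{2,3,\ldots\}\cup\{\infty\}$, and $\{M_i\}_{i=1}^r$ are closed linear subspaces of $\mathcal H$ with intersection $M$. Let $\Omega_r$ be the set of all weights $\omega=\{\omega_i\}_{i=1}^r$ with $\omega_i>0$ and $\sum_i\omega_i=1$. The simultaneous projection method approximates the orthogonal projection $P_Mx$ by the iterates $T_\omega^kx$, where
\begin{equation}\label{def:T}
 T_\omega:=\sum_{i=1}^r\omega_iP_{M_i}.
\end{equation}
Our subject is the dependence of the rate of convergence on $\omega$ when the starting points are prescribed.

\subsection{Related Work}

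The next three theorems, in the generality stated here, are due to Reich and Zalas \cite{RZ21}. Let $c(\omega)$ be the cosine of the Friedrichs angle between the product of the $M_i$ and the diagonal in the $\omega$-weighted product space.

\begin{theorem}[Optimal Error Bound]\label{int:bound}
For each $\omega\in\Omega_r$, the powers $T_\omega^k$ converge strongly to $P_M$, and $\|T_\omega^k-P_M\|=c(\omega)^{2k}$ for $k=1,2,\ldots$.
\end{theorem}

The case of finitely many equal weights appears in \cite{RZ17}, and for $k=1$ in \cite{BGM}. The prototype for alternating projections is the formula of Kayalar and Weinert \cite{KW}.

\begin{theorem}[Dichotomy]\label{int:dich}
One of the following alternatives takes place:
\begin{enumerate}[(i)]
\item $c(\omega)<1$ for all $\omega\in\Omega_r$, and the convergence is linear for every weight;
\item $c(\omega)=1$ for all $\omega\in\Omega_r$, and the convergence is arbitrarily slow for every weight.
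\end{enumerate}
\end{theorem}

For a single operator, dichotomies of this kind go back to \cite{BDH,DH}. The distinctive feature of Theorem \ref{int:dich} is that the alternative is the same for all weights.

\begin{theorem}[Polynomial and Super-polynomial Rates]\label{int:poly}
Let $\omega\in\Omega_r$. If $x=\sum_i\omega_ix_i$, where $x_i\in M_i^\perp$ and $\sum_i\omega_i\|x_i\|^2<\infty$, then $\|T_\omega^kx-P_Mx\|=O(k^{-1/2})$. For $x$ in a certain dense subspace $Y_\omega$, the error is $O(k^{-n})$ for every $n$.
\end{theorem}

The two assertions rest on results of Borodin and Kopeck\'a \cite{BK} and of Badea and Seifert \cite{BS}, respectively. The rate $k^{-1/2}$ was later proved for cyclic projections, and shown to be best possible, in \cite{RZ23}.

Theorems \ref{int:bound} and \ref{int:dich} describe the worst case over all of $\mathcal H$. In alternative (ii) they give no rate at a prescribed point. Theorem \ref{int:poly} does give rates, but on sets which depend on $\omega$. This leaves a natural question: \emph{if the method converges quickly from a given point for some weights, must it do so for the others?} We know of no earlier work which answers it for linear or super-polynomial convergence.

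\subsection{Contribution and Organization of the Paper}

For a set $X\subset\mathcal H$ which is not contained in $M$, let $q_X(\omega)$ be the smallest $q\ge0$ such that
\begin{equation}\label{def:q}
 \|T_\omega^kx-P_Mx\|\le q^k\|x-P_Mx\|\qquad(x\in X,\ k=1,2,\ldots).
\end{equation}
We call the convergence \emph{linear on $X$} if $q_X(\omega)<1$. For $X=\mathcal H$ this ratio is the continuous function $c(\omega)^2$. For a single point it may be discontinuous on a dense set of weights.

Nevertheless, we prove that for every $X$ there is a compact convex set $K_X\subset[0,1]^r$ such that
\[
 q_X(\omega)\le\max_{y\in K_X}\sum_{i=1}^r\omega_iy_i\qquad(\omega\in\Omega_r),
\]
with equality outside countably many smooth hypersurfaces (Theorem \ref{th:bound}). This gives a dichotomy on every $X$ (Theorem \ref{th:dich}), of which the weight independence in Theorem \ref{int:dich} is the special case $X=\mathcal H$. Along a segment of weights we determine exactly which positive functions occur as ratios (Theorem \ref{th:segment}). In particular, linear convergence for uncountably many weights of an open segment implies linear convergence for all of them, and no countable set of weights suffices.

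We then treat the exponent of polynomial convergence from a single point. On an open segment it is either a constant below $1/2$ or, outside a set of capacity zero, the sum of $1/2$ and a nonnegative superharmonic function. Every such function occurs (Theorems \ref{th:poly} and \ref{th:polyconv}). For super-polynomial convergence, the sets of capacity zero thus take the place of the countable sets (Theorem \ref{th:super}).

Several of the tools are borrowed. For finite $r$, the spectral measures of the operators $T_\omega$ at a vector are the Radon projections of one compactly supported distribution, given by the Weyl calculus \cite{And,SW}. Section \ref{sec:affine} is therefore closely related to support theorems for the Radon transform and to results on the exceptional directions of Paley--Wiener functions; see Strichartz \cite{Str} and Wiegerinck \cite{Wie}. We do not claim the underlying phenomenon for distributions as new. We give a direct proof for operators which also covers infinitely many parameters. It uses the Ehrenpreis--H\"ormander cut-off functions \cite{Hor}, in the spirit of Boman's local vanishing theorem \cite{Bom}. The use of subharmonicity to show that a spectral property holds everywhere or only on a polar set follows Vesentini and Aupetit; see \cite{Aup}.

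Section \ref{sec:prelim} fixes the notation. Section \ref{sec:affine} deals with affine families of self-adjoint operators. Section \ref{sec:ratio} describes the function $q_X$, and Section \ref{sec:asymp} contains the dichotomy and the polynomial rates. An approximation lemma is proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\ell^1_r$ be the real space of summable sequences of length $r$, with unit vectors $\mathbf e_i$. Put
\[
 \Pi_r:=\Big\{\omega\in\ell^1_r\colon\sum\nolimits_i\omega_i=1\Big\},\qquad
 \overline\Omega_r:=\{\omega\in\Pi_r\colon\omega_i\ge0\text{ for all }i\}.
\]
Formula \eqref{def:T} defines a self-adjoint operator with $\|T_\omega\|\le\|\omega\|_1$ for every $\omega\in\ell^1_r$, and we use definition \eqref{def:q} on all of $\overline\Omega_r$. We write $q_x$ for $q_{\{x\}}$. A \emph{segment of weights} is a family
\[
 \omega^t:=(1-t)\omega^0+t\omega^1,\qquad 0\le t\le1,\qquad \omega^0,\omega^1\in\overline\Omega_r.
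\]
Whenever complex scalars are needed, we pass to the complexification of the space.

For a bounded self-adjoint operator $S$ and $x\ne0$, let $\mu_{S,x}$ be the spectral measure of $S$ at $x$, and put
\[
 m(S,x):=\max\supp\mu_{S,x}.
\]
We use two standard facts. First, $m(\bigoplus S_n,\bigoplus x_n)=\sup_nm(S_n,x_n)$ for nonzero $x_n$. Second, if $S$ is a symmetric tridiagonal matrix, finite or one-sided infinite, and no entry next to its diagonal vanishes, then the first basis vector $e_0$ is cyclic. In that case $m(S,e_0)$ is the maximum of the spectrum of $S$.

\begin{proposition}\label{prop:q}
For $\omega\in\overline\Omega_r$ and $X\not\subset M$, we have
\[
 q_X(\omega)=\sup_{x\in X\setminus M}m(T_\omega,x-P_Mx)
 =\sup_{x\in X}\lim_{k\to\infty}\|T_\omega^kx-P_Mx\|^{1/k}.
\]
\end{proposition}

\begin{proof}
Let $y:=x-P_Mx$, normalized so that $\|y\|=1$. Then $T_\omega^kx-P_Mx=T_\omega^ky$. Since $T_\omega\ge0$, the numbers $\|T_\omega^ky\|^{1/k}=(\int u^{2k}\,d\mu_{T_\omega,y}(u))^{1/(2k)}$ increase to $m(T_\omega,y)$.
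\end{proof}

Thus allowing an $x$-dependent constant in \eqref{def:q} would not change $q_X$.

Let $V$ be a separable real Banach space with a fixed countable set $\mathcal D$ of directions whose span is dense. We call a subset of $V$ \emph{thin} if it is covered by countably many sets of the form
\begin{equation}\label{def:thin}
 \{v\colon\psi(v)=0,\ \partial_d\psi(v)\ne0\},\qquad\psi\in C^\infty(V;\mathbb R),\quad d\in\mathcal D.
\end{equation}
By the implicit function theorem, each of these sets is a $C^\infty$ hypersurface. We regard $\Pi_r$ as a Banach space with origin $\mathbf e_1$ and directions $\mathbf e_j-\mathbf e_1$, $j\ge2$.

\begin{proposition}\label{prop:thin}
A thin subset of $\Omega_r$ is meagre in $\Omega_r$, and its complement is dense in $\Omega_r$. For finite $r$, it has Lebesgue measure zero in $\Pi_r$.
\end{proposition}

\begin{proof}
Suppose that a set \eqref{def:thin} meets a nonempty relatively open set $G\subset\Omega_r$ in a dense subset. Then $\psi=0$ on $G$. For $\omega\in G$ and small $|s|$ we have $\omega+sd\in G$, so $\partial_d\psi=0$ on $G$, a contradiction. This proves meagreness. The complement is dense because $\Omega_r$ is a $G_\delta$ subset of $\Pi_r$, and hence a Baire space. In finite dimension, smooth hypersurfaces are null sets.
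\end{proof}

In our constructions we use the familiar two-by-two form of a projection; compare Halmos \cite{Hal}.

\begin{lemma}\label{lem:dilation}
Let $0\le C_0,C_1\le I$ be self-adjoint operators on a real Hilbert space $\mathcal K$, and let $C_t:=(1-t)C_0+tC_1$. Assume that $y\in\mathcal K$ and $C_{1/2}^ky\to0$. Then there are four closed subspaces of $\mathcal K\oplus\mathcal K$, a segment of weights and a point $x\in M^\perp$ such that
\[
 \|T_{\omega^t}^kx\|=\|C_t^ky\|\qquad(0\le t\le1,\ k\ge0).
\]
\end{lemma}

\begin{proof}
Take the ranges of the four orthogonal projections
\[
 \begin{pmatrix}C_j&\pm(C_j-C_j^2)^{1/2}\\ \pm(C_j-C_j^2)^{1/2}&I-C_j\end{pmatrix},\qquad j=0,1,
\]
and let $\omega^0:=(\frac12,\frac12,0,0)$, $\omega^1:=(0,0,\frac12,\frac12)$ and $x:=(y,0)$. Then $T_{\omega^t}=C_t\oplus(I-C_t)$. For $z\in M$, we get $\langle x,z\rangle=\langle T_{\omega^{1/2}}^kx,z\rangle\to0$.
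\end{proof}

Here $\omega^t\in\Omega_4$ for $0<t<1$. Repeating one subspace and splitting its weight gives the same conclusion for every $r\ge4$, including $r=\infty$.

Finally, we recall some potential theory. Let $\mathbb D$ be the open unit disc. Let $\mathcal S$ consist of the nonnegative superharmonic functions on $\mathbb D$, together with the constant $+\infty$. A plane set is \emph{polar} if its outer logarithmic capacity is zero. Countable unions and conformal images of polar sets are polar, and polar subsets of $\mathbb R$ have length zero. We need three further facts.
\begin{enumerate}[(P1)]
\item If $u_k\le0$ are subharmonic on $\mathbb D$ and $u=\limsup_ku_k$, then the upper semicontinuous regularization $u^*$ is subharmonic or identically $-\infty$, and $u^*=u$ outside a polar set \cite[Theorem 3.4.3]{Ran}.
\item A set $E\subset\mathbb D$ is polar if and only if some $U\in\mathcal S$ with $U\not\equiv\infty$ is infinite on $E$ \cite[Chapters 1.V and 1.XIII]{Doob}.
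\item Each $U\in\mathcal S$ with $U\not\equiv\infty$ is the pointwise limit of an increasing sequence of $C^\infty$ Green potentials of positive measures with compact support in $\mathbb D$ \cite[Section 1.IV.10]{Doob}.
\end{enumerate}

\section{Affine Families of Self-adjoint Operators}\label{sec:affine}

In this section $V$ and $\mathcal D$ are as above, and $v\mapsto S(v)$ is an affine map from $V$ into the bounded self-adjoint operators. We assume that $\|S(v)-S(w)\|\le L\|v-w\|$ for some $L>0$.

\begin{lemma}\label{lem:flat}
Let $\|x\|=1$, $a\in\mathbb R$ and $\varepsilon>0$. There are functions $\phi_n\in C^\infty(V;\mathbb R)$, $n\ge1$, with the following properties.
\begin{enumerate}[(i)]
\item If $m(S(v),x)\le a$, then $\phi_n(v)=0$ for all $n$.
\item If every $\phi_n$ vanishes at $v$ together with all its derivatives, then $m(S(w),x)\le a+\varepsilon$ whenever $\|w-v\|<\varepsilon/(eL)$.
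\end{enumerate}
\end{lemma}

\begin{proof}
Choose a Schwartz function $g$ which is zero on $(-\infty,a+\varepsilon]$ and positive on $(a+\varepsilon,\infty)$, and write $g(u)=\int\hat g(\xi)e^{i\xi u}\,d\xi$. Let $\chi_n$ be the $n$-fold convolution power of the uniform probability density on $[-\varepsilon/n,\varepsilon/n]$, and put $f_n:=g*\chi_n$. Then $f_n=0$ on $(-\infty,a]$. Since $\chi_n$ has mean zero and variance $\varepsilon^2/(3n)$, and $g$ is Lipschitz, $f_n\to g$ uniformly. Moreover,
\begin{equation}\label{eq:fourier}
 |\xi|^n|\hat f_n(\xi)|=|\xi|^n|\hat g(\xi)|\left|\frac{\sin(\varepsilon\xi/n)}{\varepsilon\xi/n}\right|^n\le\Big(\frac n\varepsilon\Big)^n|\hat g(\xi)|.
\end{equation}
Define
\[
 \phi_n(v):=\int f_n\,d\mu_{S(v),x}=\int\hat f_n(\xi)\langle e^{i\xi S(v)}x,x\rangle\,d\xi.
\]
Property (i) is clear.

By Duhamel's formula, the $j$-th derivative of $v\mapsto e^{i\xi S(v)}$ in $j$ unit directions is a sum of $j!$ integrals over a simplex of volume $1/j!$. Each integrand is a product of unitary operators and $j$ operators of norm at most $L|\xi|$. Hence this derivative has norm at most $(L|\xi|)^j$. As $\hat f_n$ is a Schwartz function, $\phi_n\in C^\infty(V)$. By \eqref{eq:fourier}, we have $\|D^n\phi_n\|\le\|\hat g\|_1(nL/\varepsilon)^n$ on $V$.

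Under the hypotheses of (ii), Taylor's formula and the inequality $n^n\le e^nn!$ give
\[
 |\phi_n(w)|\le\|\hat g\|_1\left(\frac{eL\|w-v\|}{\varepsilon}\right)^n\to0.
\]
Thus $\int g\,d\mu_{S(w),x}=0$, which means that $m(S(w),x)\le a+\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $A$ and $B$ be bounded and self-adjoint, and let $\|x\|=1$. Assume that, for $j=0,1$, we have $m(A+tB,x)\le a_j$ for all real $t$ in a neighbourhood of $j$. Then
\[
 m(A+tB,x)\le(1-t)a_0+ta_1\qquad(0\le t\le1).
\]
\end{lemma}

\begin{proof}
After adding a multiple of $I$ to $A$, we may assume that $A+tB\ge0$ for $-1\le t\le2$. Fix $j\in\{0,1\}$ and $\delta\in(0,1]$ such that the hypothesis holds on $[j-\delta,j+\delta]$. The polynomial $p_n(z):=\langle(A+zB)^nx,x\rangle$ has degree at most $n$ and is bounded by $a_j^n$ on this interval. Bernstein's estimate for the growth of a polynomial off an interval yields
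\begin{equation}\label{eq:bernstein}
 |p_n(j+iy)|\le a_j^n\Big(|y|/\delta+\sqrt{1+y^2/\delta^2}\Big)^n\le a_j^ne^{n|y|/\delta}\qquad(y\in\mathbb R).
\end{equation}

For $\sigma\in\mathbb R$, consider the entire function of exponential type
\[
 G(s):=e^{-a_js}\langle e^{s(A+jB)+i\sigma B}x,x\rangle.
\]
On the imaginary axis the operator is unitary, so $|G|\le1$ there. For $s>0$, inequality \eqref{eq:bernstein} gives
\[
 |G(s)|=e^{-a_js}\Big|\sum_{n\ge0}\frac{s^n}{n!}\,p_n(j+i\sigma/s)\Big|\le\exp\big(a_js(e^{|\sigma|/(\delta s)}-1)\big),
\]
and the right-hand side stays bounded as $s\to\infty$. By the Phragm\'en--Lindel\"of principle in the first and fourth quadrants, $G$ is bounded in the right half-plane. Consequently, $|G|\le1$ there.

Now fix $s>0$ and put $F(z):=\langle e^{s(A+zB)}x,x\rangle$. The choice $\sigma=sy$ shows that $|F(j+iy)|\le e^{sa_j}$ for all $y\in\mathbb R$ and $j=0,1$. The function $F$ is bounded on the strip $0\le\re z\le1$, because $\|e^{C+iC'}\|\le e^{\|C\|}$ for self-adjoint $C$ and $C'$. By the three lines theorem,
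\[
 \int e^{su}\,d\mu_{A+tB,x}(u)=F(t)\le e^{s((1-t)a_0+ta_1)}\qquad(0\le t\le1).
\]
It remains to let $s\to\infty$.
\end{proof}

\begin{theorem}\label{th:affine}
Let $Y$ be a nonempty set of nonzero vectors, and put
\[
 m(v):=\sup_{x\in Y}m(S(v),x),\qquad h(v):=\inf_{\delta>0}\ \sup_{\|w-v\|<\delta}m(w).
\]
Then $h$ is convex and continuous, $m\le h$, and the set $\{m<h\}$ is thin. If $V=\mathbb R$, then for each $\eta>0$ the set $\{m\le h-\eta\}$ has no accumulation point.
\end{theorem}

\begin{proof}
We first reduce to a single vector. The set $\{v\colon m(S(v),x)>a\}$ is open, since it is the set where the continuous function $\langle(S(v)-aI)_+x,x\rangle$ is positive. For each rational $a$, Lindel\"of's theorem shows that countably many of these sets cover $\{m>a\}$. Hence $m=\sup_nm(S(\cdot),x_n)$ for some sequence $x_n\in Y$. Replace $S(v)$ by $\bigoplus_nS(v)$ and put $x:=\bigoplus_{n\ge1}2^{-n/2}x_n/\|x_n\|$. Then $\|x\|=1$ and $m=m(S(\cdot),x)$.

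Clearly, $m\le h$. Let $v_0,v_1\in V$ and $a_j>h(v_j)$. Choose $\delta>0$ such that $m\le a_j$ on the ball of radius $2\delta$ about $v_j$, $j=0,1$. For $\|w\|<\delta$, Lemma \ref{lem:convex} with $A=S(v_0+w)$ and $B=S(v_1)-S(v_0)$ gives
\[
 m((1-t)v_0+tv_1+w)\le(1-t)a_0+ta_1\qquad(0\le t\le1).
\]
It follows that $h$ is convex. It is locally bounded because $|m(v)|\le\|S(v)\|$, and so it is continuous.

Suppose that $m(v)<h(v)$. Choose rationals $a$ and $\varepsilon$ with $m(v)<a<a+\varepsilon<h(v)$. The corresponding functions $\phi_n$ of Lemma \ref{lem:flat} vanish at $v$. By part (ii) of that lemma, one of them has a nonzero derivative at $v$. Let $j\ge1$ be the least order with $D^j\phi_n(v)\ne0$. Since $\mathcal D$ has dense span, there are $d_1,\ldots,d_j\in\mathcal D$ with $\partial_{d_1}\cdots\partial_{d_j}\phi_n(v)\ne0$. Thus $v$ lies in the set \eqref{def:thin} with $d=d_1$ and $\psi=\partial_{d_2}\cdots\partial_{d_j}\phi_n$. There are only countably many choices of $a,\varepsilon,n,d_1,\ldots,d_j$, so $\{m<h\}$ is thin.

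Finally, let $V=\mathbb R$, and suppose that distinct points $t_l\to t$ satisfy $m(t_l)\le h(t_l)-\eta$. Apply Lemma \ref{lem:flat} with $a=h(t)-\eta/2$ and $\varepsilon=\eta/4$. Then $\phi_n(t_l)=0$ for all large $l$. By Rolle's theorem, every $\phi_n$ vanishes to infinite order at $t$. Hence $h(t)\le a+\varepsilon<h(t)$, which is absurd.
\end{proof}

\section{Properties of the Ratio $q_X(\omega)$}\label{sec:ratio}

\begin{theorem}[Optimal Error Bound on $X$]\label{th:bound}
Let $X\subset\mathcal H$ and $X\not\subset M$. There is a nonempty convex set $K_X\subset[0,1]^r$, compact in the product topology, such that the function
\[
 h_X(\omega):=\max_{y\in K_X}\sum_{i=1}^r\omega_iy_i
\]
satisfies
\begin{equation}\label{eq:bound}
 \|T_\omega^kx-P_Mx\|\le h_X(\omega)^k\|x-P_Mx\|\qquad(\omega\in\Omega_r,\ x\in X,\ k\ge1).
\end{equation}
The ratio is optimal, that is, $q_X(\omega)=h_X(\omega)$, for all $\omega\in\Omega_r$ outside a thin set.
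\end{theorem}

\begin{proof}
Apply Theorem \ref{th:affine} with $V=\ell^1_r$, $S(\omega)=T_\omega$ and $Y=\{x-P_Mx\colon x\in X\setminus M\}$. By Proposition \ref{prop:q}, $m=q_X$ on $\overline\Omega_r$. The function $m$ is positively homogeneous, and $m(\omega)\le\sum_i\max\{\omega_i,0\}$ because $0\le P_{M_i}\le I$. Both properties pass to $h$. Thus $h$ is continuous and sublinear. By the Hahn--Banach theorem, it is the pointwise maximum of the functionals in
\[
 K_X:=\Big\{y\in(\ell^1_r)^*\colon\sum\nolimits_i\omega_iy_i\le h(\omega)\text{ for all }\omega\in\ell^1_r\Big\}.
\]
Testing with $\omega=\pm\mathbf e_i$, we see that $K_X\subset[0,1]^r$. This set is convex and closed in the product topology. We have $h_X=h\ge m$, which proves \eqref{eq:bound}.

Let $\omega\in\Pi_r$. If $\lambda\to\omega$ in $\ell^1_r$, then $s:=\sum_i\lambda_i\to1$, $\lambda/s\in\Pi_r$ and $m(\lambda)=s\,m(\lambda/s)$. Therefore, the regularization of $m|_{\Pi_r}$ within $\Pi_r$ equals $h|_{\Pi_r}$. A second application of Theorem \ref{th:affine}, now with $V=\Pi_r$, proves the last assertion.
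\end{proof}

\begin{remark}\label{rem:compare}
Since $1-h_X(\omega)=\min_{y\in K_X}\sum_i\omega_i(1-y_i)$, the bounds for two weights $\omega,\lambda\in\Omega_r$ are related by
\[
 1-h_X(\omega)\ge\Big(\inf_i\frac{\omega_i}{\lambda_i}\Big)\big(1-h_X(\lambda)\big).
\]
\end{remark}

The next theorem applies to every segment, even one which lies inside the exceptional set of Theorem \ref{th:bound}.

\begin{theorem}[Ratios on a Segment]\label{th:segment}
For a function $q\colon[0,1]\to[0,1]$, consider the following condition.
\begin{itemize}
\item[$(*)$] There is a nonempty compact convex set $K\subset[0,1]^2$ such that $h(t):=\max_{y\in K}((1-t)y_0+ty_1)$ satisfies $q\le h$, and the set $\{q\le h-\eta\}$ is finite for every $\eta>0$.
\end{itemize}
For all subspaces, all segments of weights and all $X\not\subset M$, the function $q(t)=q_X(\omega^t)$ satisfies $(*)$. Conversely, every positive function $q$ which satisfies $(*)$ has the form $q(t)=q_x(\omega^t)$ for four suitable subspaces, a segment of weights and a single point $x$.
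\end{theorem}

\begin{proof}
Repeat the proof of Theorem \ref{th:bound} with the same set $Y$ and the family $S(v)=v_0T_{\omega^0}+v_1T_{\omega^1}$, $v\in\mathbb R^2$. This is possible since $0\le T_{\omega^j}\le I$. We obtain $K$ and the inequality $q\le h$. As $\Pi_2$ is a line, the finiteness follows from the last assertion of Theorem \ref{th:affine}.

Conversely, let $q>0$ satisfy $(*)$. Then $\min h>0$, and $q\ge\frac12\min h$ outside a finite set. Hence $q_*:=\inf q>0$. Let $\mathcal L$ be the family of functions $\ell(t)=(1-t)y_0+ty_1$, where $y$ runs over a countable dense subset of $K$. For $\ell\in\mathcal L$ and rational numbers $0<\theta<1$ and $0<\eta\le\theta q_*/4$, put $b:=(1-\theta)\ell+2\eta$. Since $\ell\le h$ and $h\ge q_*$, we have
\[
 b\le h-\theta q_*/2<1.
\]
So the set $\{q<b\}$ is finite, say $\{t_1,\ldots,t_p\}$, where $p\ge0$.

Let $E_{ij}$ be the matrix units on $\mathbb R^{p+1}$ with respect to the basis $e_0,\ldots,e_p$, and define
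\[
 J_t:=\eta I+(1-\theta)\ell(t)E_{pp}+\frac\eta2\sum_{j=1}^p(t-t_j)(E_{j-1,j}+E_{j,j-1}).
\]
This matrix is affine in $t$. Its off-diagonal part has norm at most $\eta$, so $0\le J_t\le b(t)I$ for $0\le t\le1$. If $t=t_j$, then the span of $e_0,\ldots,e_{j-1}$ is invariant, and $m(J_t,e_0)\le2\eta\le q(t)$. For any other $t$, the vector $e_0$ is cyclic, and
\begin{equation}\label{eq:block}
 (1-\theta)\ell(t)\le m(J_t,e_0)\le b(t)\le q(t).
\end{equation}

For fixed $t$, the numbers $(1-\theta)\ell(t)$ are dense in $[0,h(t)]$. We may choose one of them below $q(t)$ and as close to it as we wish, and then choose $\eta$ so small that $b(t)\le q(t)$. By \eqref{eq:block}, the supremum of $m(J_t,e_0)$ over all triples $(\ell,\theta,\eta)$ is therefore exactly $q(t)$.

Enumerate the triples, let $C_t$ be the direct sum of the matrices $J_t$, and put $y:=\bigoplus_n2^{-n}e_0$. Then $m(C_t,y)=q(t)$. Each block has norm less than one, so $C_{1/2}^ky\to0$. Lemma \ref{lem:dilation} and Proposition \ref{prop:q} now give the result.
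\end{proof}

A dense set of exceptional weights can occur with only three subspaces.

\begin{example}[$r=3$]\label{ex:three}
Let $\{s_j\}_{j\ge0}$ be any sequence of positive numbers. Choose null sequences $a_j,b_j,c_j\in(0,\pi/4)$ with $\sin2b_j=s_j\sin2a_j$. In $\ell^2$, with basis $e_0,e_1,\ldots$, let $M_1$, $M_2$ and $M_3$ be the closed spans of the vectors
\[
 \cos a_j\,e_{2j}+\sin a_j\,e_{2j+1},\qquad
 \cos b_j\,e_{2j}-\sin b_j\,e_{2j+1},\qquad
 \sin c_j\,e_{2j+1}+\cos c_j\,e_{2j+2},
\]
respectively. Then $M=\{0\}$, so $1$ is not an eigenvalue of $T_\omega$ for $\omega\in\Omega_3$. On the other hand, $\langle T_\omega e_{2j},e_{2j}\rangle\to1$. The matrix of $T_\omega$ is tridiagonal, and the entries next to its diagonal are
\[
 \tfrac12(\omega_1-s_j\omega_2)\sin2a_j\qquad\text{and}\qquad\tfrac12\omega_3\sin2c_j.
\]
If none of them vanishes, then $e_0$ is cyclic and $q_{e_0}(\omega)=1$. Otherwise, $e_0$ lies in a finite dimensional invariant subspace and $q_{e_0}(\omega)<1$. Thus the convergence from $e_0$ is linear exactly when $\omega_1/\omega_2\in\{s_0,s_1,\ldots\}$.
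\end{example}

\section{Asymptotic Properties for Prescribed Starting Points}\label{sec:asymp}

Write $\mathbf 1:=(1,1,\ldots)\in[0,1]^r$.

\begin{theorem}[Dichotomy on $X$]\label{th:dich}
Let $X\subset\mathcal H$ and $X\not\subset M$. Precisely one of the following cases occurs.
\begin{enumerate}[(i)]
\item $\mathbf 1\notin K_X$. For every $\omega\in\Omega_r$, the convergence is linear on $X$, and \eqref{eq:bound} holds with $h_X(\omega)<1$.
\item $\mathbf 1\in K_X$. The weights $\omega\in\Omega_r$ for which the convergence is linear on $X$ form a thin set.
\end{enumerate}
Furthermore, for each segment of weights, the set $\{t\in(0,1)\colon q_X(\omega^t)<1\}$ is either $(0,1)$ or at most countable. Every at most countable subset of $(0,1)$ arises in this way, with $X$ a single point.
\end{theorem}

\begin{proof}
All the $\omega_i$ are positive and the maximum defining $h_X$ is attained. Hence $h_X(\omega)=1$ if and only if $\mathbf 1\in K_X$, and (i) and (ii) follow from Theorem \ref{th:bound}.

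On a segment, take $K$ and $h$ from Theorem \ref{th:segment}. If $(1,1)\notin K$, then $q\le h<1$ on $(0,1)$. Otherwise, $h\equiv1$, and $\{q<1\}$ is the union of the finite sets $\{q\le1-1/n\}$. Finally, given distinct points $t_1,t_2,\ldots$ of $(0,1)$, apply the converse part of Theorem \ref{th:segment} to the function which equals $1-2^{-n}$ at $t_n$ and $1$ elsewhere.
\end{proof}

\begin{remark}[$X=\mathcal H$]
Let $M\ne\mathcal H$. The function $q_{\mathcal H}(\omega)=\|T_\omega-P_M\|=c(\omega)^2$ is continuous. By Theorem \ref{th:bound} and Proposition \ref{prop:thin}, it coincides with $h_{\mathcal H}$ on all of $\Omega_r$. So there are no exceptional weights, \eqref{eq:bound} becomes the bound of Theorem \ref{int:bound}, and we recover the weight independence in Theorem \ref{int:dich}. For every $X$ we have $h_X\le h_{\mathcal H}$ by construction.
\end{remark}

We turn to slower rates. The \emph{exponent} of a point $x$ is
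\[
 \alpha_x(\omega):=\sup\{a\ge0\colon\|T_\omega^kx-P_Mx\|=O(k^{-a})\}
 =\liminf_{k\to\infty}\frac{-\log\|T_\omega^kx-P_Mx\|}{\log k}.
\]
Super-polynomial convergence means that $\alpha_x(\omega)=\infty$. Given a segment of weights, we put
\[
 t(\zeta):=\frac12+\frac{\zeta}{1+\zeta^2},\qquad\alpha(\zeta):=\alpha_x(\omega^{t(\zeta)})\qquad(-1<\zeta<1).
\]
The map $t(\cdot)$ is conformal on $\mathbb D$ and carries $(-1,1)$ onto $(0,1)$.

\begin{theorem}[Polynomial Rate]\label{th:poly}
For each $x\in\mathcal H$ and each segment of weights, one of the following holds.
\begin{enumerate}[(i)]
\item The function $\alpha$ is a constant smaller than $1/2$.
\item There is $U\in\mathcal S$ such that $\alpha\ge\frac12+U$ on $(-1,1)$, with equality outside a polar set.
\end{enumerate}
\end{theorem}

\begin{proof}
If $x\in M$, take $U\equiv\infty$. Otherwise, we may assume that $x\in M^\perp$ and $\|x\|=1$. For $\zeta\in\mathbb D$, let $\rho:=(1+\zeta)/(1-\zeta)$ and
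\[
 A(\zeta):=\rho^{-1}(I-T_{\omega^0})+\rho(I-T_{\omega^1}),\qquad
 \beta(\zeta):=\liminf_{k\to\infty}\frac{-\log\|e^{-kA(\zeta)}x\|}{\log k}.
\]
The numerical ranges of $A(\zeta)$ and $A(\zeta)^*$ lie in the sector $|\arg z|\le\theta$, where $\theta:=|\arg\rho|<\pi/2$. In particular, $s\mapsto\|e^{-sA(\zeta)}x\|$ is nonincreasing. Hence $\beta(\zeta)$ does not change if $A(\zeta)$ is multiplied by a positive number. For real $\zeta$, we have $A(\zeta)=(\rho+\rho^{-1})(I-T_{\omega^{t(\zeta)}})$. The spectral theorem and the inequalities
\[
 (1-u)^k\le e^{-ku},\qquad e^{-2ku}\le(1-u)^k+e^{-k}\qquad(0\le u\le1)
\]
then show that $\beta=\alpha$ on $(-1,1)$.

We claim that
\begin{equation}\label{eq:half}
 \beta(\zeta)\ge\min\{\alpha(\xi),1/2\}\qquad(\zeta\in\mathbb D,\ -1<\xi<1).
\end{equation}
Put $N:=A(\zeta)$ and $A:=A(\xi)\ge0$. Since $\re\rho^{\pm1}>0$, there is $c>0$ with $\re\langle N^*y,y\rangle\ge c\langle Ay,y\rangle$ for all $y$. The operators $e^{-sN^*}$ are contractions for $|\arg s|\le\pi/2-\theta$. Cauchy's estimate on the disc $|s-k|\le k\cos\theta$ gives $\|N^*e^{-kN^*}\|\le1/(k\cos\theta)$. Therefore,
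\[
 c\|A^{1/2}e^{-kN^*}y\|^2\le\re\langle N^*e^{-kN^*}y,e^{-kN^*}y\rangle\le\frac{\|y\|^2}{k\cos\theta}.
\]
Taking adjoints, we get $\|e^{-kN}A^{1/2}\|^2\le1/(ck\cos\theta)$.

Now write $x=x'+A^{1/2}x''$, where $x'$ and $x''$ belong to the spectral subspaces of $A$ for $[0,1/k]$ and $(1/k,\infty)$, respectively. With constants independent of $k$, this gives
\[
 \|e^{-kN}x\|^2\le C\int\min\Big\{1,\frac1{ku}\Big\}\,d\mu_{A,x}(u)\le\frac{C'}k\int_0^k\|e^{-sA}x\|^2\,ds.
\]
The second inequality holds because $(1-e^{-2ku})/(2ku)\ge\frac12(1-e^{-2})\min\{1,1/(ku)\}$. If $0<a<\min\{\alpha(\xi),1/2\}$, then the right-hand side is $O(k^{-2a})$. As $\beta\ge0$, this proves \eqref{eq:half}.

By \eqref{eq:half}, the function $\min\{\alpha,1/2\}$ is constant on $(-1,1)$. If the constant is below $1/2$, we are in case (i). Otherwise, $\beta\ge1/2$ on $\mathbb D$. The map $\zeta\mapsto e^{-kA(\zeta)}x$ is holomorphic, so the functions
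\[
 u_k(\zeta):=\frac{\log\|e^{-kA(\zeta)}x\|}{\log k},\qquad k\ge2,
\]
are subharmonic and nonpositive. Their upper limit is $u=-\beta\le-1/2$. By (P1), the function $U:=-u^*-1/2$ has the properties stated in (ii).
\end{proof}

The next theorem shows that the function $U$ is subject to no further restriction.

\begin{theorem}[Realization of Exponents]\label{th:polyconv}
For every $U\in\mathcal S$, there are four subspaces, a segment of weights and a point $x$ such that $\alpha=\frac12+U$ everywhere on $(-1,1)$.
\end{theorem}

\begin{proof}
We begin with a single block. On $\ell^2$, with basis $e_0,e_1,\ldots$, let $R$ be the tridiagonal matrix with zero diagonal and all entries next to the diagonal equal to $1/2$. Then $\|R\|\le1$. For $0<\varepsilon\le1$ and $|\tau|\le1$, put
\[
 \Lambda:=\operatorname{diag}(\varepsilon,1,1,\ldots),\qquad N_\tau:=\tfrac12\Lambda^{1/2}(I-\tau R)\Lambda^{1/2}.
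\]
With $\gamma:=(1-|\tau|)/2$, we have $\gamma\Lambda\le N_\tau\le I$. Let $F(z)=\sum_jF_jz^j$ be a finite Blaschke product with real coefficients, and put $y_F:=\Lambda^{1/2}(F_0,F_1,\ldots)$. Since $\sum_jF_j^2=1$, we have $\|y_F\|\le1$.

Fix $\zeta\in(-1,1)$, let $\tau=2t(\zeta)-1=2\zeta/(1+\zeta^2)$, and assume that $\varepsilon<\gamma$. The quadratic form of $N_\tau$ is at least $\gamma$ on unit vectors orthogonal to $e_0$, and equals $\varepsilon/2$ at $e_0$. By the min-max principle, the spectrum of $N_\tau$ below $\gamma$ consists of one simple eigenvalue
\[
 \kappa\in[\gamma\varepsilon,\varepsilon/2].
\]
A unit eigenvector $f=(f_0,f_1,\ldots)$ satisfies $\gamma(1-f_0^2)\le\kappa$, and so $f_0^2\ge1/2$. For $g:=\Lambda^{1/2}f$, the eigenvalue equation gives
\[
 (1-2\kappa)g_j=\tfrac\tau2(g_{j-1}+g_{j+1})\qquad(j\ge1).
\]
Note that $|\tau|/(1-2\kappa)\le(1-2\gamma)/(1-\gamma)<1$. Hence there is a unique $\zeta'\in(-1,1)$ with
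\[
 \frac{2\zeta'}{1+\zeta'^2}=\frac{\tau}{1-2\kappa},
\]
and $|\zeta'-\zeta|\le C_\zeta\varepsilon$, where $C_\zeta$ depends only on $\zeta$. As $g$ is square summable, $g_j=g_0\zeta'^j$. Thus $\langle y_F,f\rangle=\sum_jF_jg_j=\sqrt\varepsilon f_0F(\zeta')$, and the spectral theorem yields
\begin{equation}\label{eq:twosided}
 \tfrac12\varepsilon F(\zeta')^2(1-\kappa)^{2k}\le\|(I-N_\tau)^ky_F\|^2\le\varepsilon F(\zeta')^2(1-\kappa)^{2k}+(1-\gamma)^{2k}.
\end{equation}

We now assemble the blocks. Let $w_n=-c_n\log|\Phi_n|$ be the functions given by Lemma \ref{lem:approx} in the Appendix. They are continuous on $[-1,1]$. Choose integers $p_n$ so large that $\varepsilon_n:=e^{-p_n/c_n}\le e^{-n^2}$ and
\begin{equation}\label{eq:modulus}
 |w_n(\xi)-w_n(\xi')|\le1/n\qquad\text{if }\xi,\xi'\in[-1,1]\text{ and }|\xi-\xi'|\le\sqrt{\varepsilon_n}.
\end{equation}
In the $n$-th block take $\varepsilon=\varepsilon_n$ and $F=\Phi_n^{p_n}$, so that $|F|=\varepsilon_n^{w_n}$. Denote the resulting operator and vector by $N^{(n)}_\tau$ and $y_n$, and define
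\[
 C_t:=\bigoplus_n\big(I-N^{(n)}_{2t-1}\big),\qquad y:=\bigoplus_n2^{-n}y_n.
\]

Fix $\zeta\in(-1,1)$ and $t=t(\zeta)$. For all large $n$, estimate \eqref{eq:twosided} applies to the $n$-th block. In it, $\varepsilon F(\zeta')^2=\varepsilon_n^{2a_n}$, where $a_n:=\frac12+w_n(\zeta_n')$ and $\zeta'_n$ is the point $\zeta'$ of that block. Since $C_\zeta\varepsilon_n\le\sqrt{\varepsilon_n}$ eventually, \eqref{eq:modulus} shows that
\[
 a_n\to a:=\tfrac12+U(\zeta).
\]

Let $0<b<a$. For all large $n$, we have
\[
 \varepsilon_n^{2a_n}(1-\kappa)^{2k}\le\varepsilon_n^{2b}e^{-2k\gamma\varepsilon_n}\le Ck^{-2b},
\]
with $C$ independent of $n$ and $k$. The finitely many other blocks decay geometrically, because $N_\tau^{(n)}\ge\gamma\varepsilon_nI$. Summing over $n$, we obtain $\|C_t^ky\|=O(k^{-b})$.

On the other hand, let $k_n:=\lfloor1/\varepsilon_n\rfloor$. In the $n$-th block we have $(1-\kappa)^{k_n}\ge1-k_n\kappa\ge1/2$. Hence $\|C_t^{k_n}y\|^2\ge4^{-n}\varepsilon_n^{2a_n}/8$ for large $n$. Since $\log k_n\sim\log(1/\varepsilon_n)\ge n^2$, the decay exponent of $\|C_t^ky\|$ is at most $a$. It is therefore equal to $a$, and Lemma \ref{lem:dilation} provides the subspaces.
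\end{proof}

\begin{theorem}[Super-polynomial Rate]\label{th:super}
For a set $E\subset(0,1)$, the following two conditions are equivalent.
\begin{enumerate}[(i)]
\item The set $E$ is not polar.
\item For all subspaces, segments of weights and points $x$, super-polynomial convergence of $T_{\omega^t}^kx$ for every $t\in E$ implies super-polynomial convergence for every $t\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E'\subset(-1,1)$ be the preimage of $E$ under $t(\cdot)$. It is polar if and only if $E$ is.

Suppose that $E'$ is not polar and that $\alpha=\infty$ on $E'$. Then case (ii) of Theorem \ref{th:poly} holds, and $U=\infty$ on a nonpolar set. By (P2), $U\equiv\infty$, and so $\alpha\equiv\infty$.

If $E'$ is polar, then (P2) gives $U\in\mathcal S$ which is infinite on $E'$, but not identically infinite. The interval $(-1,1)$ is not polar, so $U$ is finite at one of its points. Theorem \ref{th:polyconv} then shows that (ii) fails.
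\end{proof}

\begin{remark}[$r<\infty$]
For finite $r$, any two points of $\Omega_r$ lie in the interior of a segment of weights. By Theorem \ref{th:poly}, the number $\min\{\alpha_x(\omega),1/2\}$ is thus independent of $\omega\in\Omega_r$. For $r\ge4$, the threshold $1/2$ cannot be raised, as Theorem \ref{th:polyconv} with $U(\zeta)=-\log|\zeta|$ shows.

Moreover, the Borel set $\{\omega\in\Omega_r\colon x\text{ has exponent }\infty\}$ is either all of $\Omega_r$ or a null set. Indeed, if it omits a weight, then by Theorem \ref{th:super} it meets each line through that weight in a set of length zero, and we may integrate in polar coordinates.
\end{remark}

\section{Appendix}

Here we prove the approximation result used in Theorem \ref{th:polyconv}. The argument is the usual discretization of a Riesz measure.

\begin{lemma}[Approximation Lemma]\label{lem:approx}
For every $U\in\mathcal S$, there are numbers $c_n>0$ and finite Blaschke products $\Phi_n$, with real Taylor coefficients and no real zeros, such that $-c_n\log|\Phi_n|\to U$ pointwise on $(-1,1)$.
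\end{lemma}

\begin{proof}
For $z\in\mathbb D\setminus\mathbb R$, let
\[
 \Psi_z(\zeta):=\frac{(\zeta-z)(\zeta-\bar z)}{(1-\bar z\zeta)(1-z\zeta)}.
\]
This is a Blaschke product with real coefficients and no real zeros. For real $\zeta$, the Green function $G(\zeta,z)=\log|(1-\bar z\zeta)/(\zeta-z)|$ equals $-\frac12\log|\Psi_z(\zeta)|$. If $U\equiv\infty$, take $c_n=n$ and $\Phi_n=\Psi_{i/2}$.

Otherwise, by (P3), it suffices to approximate a potential $\int G(\zeta,z)\varphi(z)\,dA(z)$ uniformly for $\zeta\in(-1,1)$. Here $dA$ is the area measure, and $\varphi\ge0$ is continuous with compact support in $\mathbb D$. We have $0\le G(\zeta,z)\le\log(2/|\zeta-z|)$, so the contribution of the strip $|\operatorname{Im}z|<\eta$ tends to zero uniformly as $\eta\to0$. For $z$ in the rest of $\supp\varphi$ and $\zeta\in[-1,1]$, the kernel $G$ is uniformly continuous. The remaining integral is thus a uniform limit of finite sums
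\[
 \sum_l\frac{n_l}{N}\,G(\zeta,z_l)=-\frac1{2N}\log\Big|\prod_l\Psi_{z_l}(\zeta)^{n_l}\Big|,
\]
where $N\ge1$ and $n_l\ge0$ are integers and $z_l\in\mathbb D\setminus\mathbb R$. These sums have the required form, the constant $1$ being counted as a Blaschke product.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{And} R. F. V. Anderson, The Weyl functional calculus, \emph{J. Funct. Anal.} 4 (1969), 240--267.

\bibitem{Aup} B. Aupetit, \emph{A Primer on Spectral Theory}, Springer, New York, 1991.

\bibitem{BGM} C. Badea, S. Grivaux and V. M\"uller, The rate of convergence in the method of alternating projections, \emph{St. Petersburg Math. J.} 23 (2012), 413--434.

\bibitem{BS} C. Badea and D. Seifert, Ritt operators and convergence in the method of alternating projections, \emph{J. Approx. Theory} 205 (2016), 133--148.

\bibitem{BDH} H. H. Bauschke, F. Deutsch and H. Hundal, Characterizing arbitrarily slow convergence in the method of alternating projections, \emph{Int. Trans. Oper. Res.} 16 (2009), 413--425.

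\bibitem{Bom} J. Boman, A local vanishing theorem for distributions, \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 315 (1992), 1231--1234.

\bibitem{BK} P. A. Borodin and E. Kopeck\'a, Alternating projections, remotest projections, and greedy approximation, \emph{J. Approx. Theory} 260 (2020), 105486.

\bibitem{DH} F. Deutsch and H. Hundal, Slow convergence of sequences of linear operators II: arbitrarily slow convergence, \emph{J. Approx. Theory} 162 (2010), 1717--1738.

\bibitem{Doob} J. L. Doob, \emph{Classical Potential Theory and Its Probabilistic Counterpart}, Springer, New York, 1984.

\bibitem{Hal} P. R. Halmos, Two subspaces, \emph{Trans. Amer. Math. Soc.} 144 (1969), 381--389.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Springer, Berlin, 1983.

\bibitem{KW} S. Kayalar and H. L. Weinert, Error bounds for the method of alternating projections, \emph{Math. Control Signals Systems} 1 (1988), 43--59.

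\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, Cambridge, 1995.

\bibitem{RZ17} S. Reich and R. Zalas, The optimal error bound for the method of simultaneous projections, \emph{J. Approx. Theory} 223 (2017), 96--107.

\bibitem{RZ21} S. Reich and R. Zalas, Error bounds for the method of simultaneous projections with infinitely many subspaces, \emph{J. Approx. Theory} 272 (2021), 105648; arXiv:2007.10664.

\bibitem{RZ23} S. Reich and R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, \emph{Numer. Algorithms} 94 (2023), 1217--1242.

\bibitem{SW} R. Schwonnek and R. F. Werner, Wigner distributions for $n$ arbitrary operators, arXiv:1802.08342.

\bibitem{Str} R. S. Strichartz, Radon inversion -- variations on a theme, \emph{Amer. Math. Monthly} 89 (1982), 377--384.

\bibitem{Wie} J. Wiegerinck, Growth properties of Paley--Wiener functions on $\mathbb C^n$, \emph{Indag. Math.} 46 (1984), 95--112.

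\end{thebibliography}

\end{document}
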